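\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\mcal}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Counting Argument for Paired Serial Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose each of a continuum of students sends one of finitely many signals. A higher signal earns an earlier choice of courses and a later choice of a single dorm, and a symmetric lottery orders students with the same signal. The main theorem of \citet{gao} says that an equilibrium allocation that does not depend on the lottery is envy-free and Pareto efficient. This note proves it by counting the seats in one set of goods, with no induction and no analysis of when goods run out. Efficiency is up to null sets of students, and it requires that students not be indifferent between their own bundle and another. The original proof uses this condition tacitly, and an example shows that it cannot be dropped. Without it, the allocation is still envy-free, and no trade among a positive mass of students strictly benefits all who take part.
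\end{abstract}

\noindent \textbf{Keywords}: Paired Serial Dictatorship, Pareto Efficiency, Envy-Freeness. \\
\noindent \textbf{JEL Codes}: D47.

\newpage
\onehalfspacing

\section{Introduction}

Two markets can each be efficient and still leave gains from trade between them. If courses and dorms are handed out by separate serial dictatorships, a student who cares about courses may draw a good dorm while a student who cares about dorms draws good courses. \citet{gao} addresses this with \textit{paired serial dictatorship}, in which each student sends a signal that raises her priority in one market and lowers it in the other. Theorem 1 of that paper concerns a continuum of students with arbitrary preferences over sets of courses and separable, single-unit demand for dorms. It asserts that if the tie-breaking lottery has no effect on an equilibrium allocation, then that allocation is Pareto efficient and envy-free.

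Envy-freeness holds because one student can imitate another. Efficiency takes more work, since a trade may involve many students and may break their course schedules apart. The original proof first establishes a lemma that goods run out at deterministic times, which lie on the boundaries between signal groups. It then sorts the dorms by these times and rules out a Pareto improvement by backward induction, one dorm at a time.

Is any of this structure needed? This note shows that it is enough to look at a single signal. Suppose a group of students could all gain from a trade, and let $k$ be the highest signal sent in the group. Call a good \textit{risky} if signal $k$ does not guarantee access to it. Every trader must leave with at least one risky good, since otherwise she could have had her new bundle by sending $k$. No trader arrives with more than one, since only her dorm can be risky, and the traders who sent $k$ arrive with none. So the trade needs more risky goods than it releases. But risky goods have no spare capacity.

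This count proves Theorem \ref{main}. It shows, for arbitrary indifferences, that no trade strictly benefits everyone who takes part. That is Pareto efficiency as long as students are not indifferent between their own bundle and another, in particular when preferences over bundles are strict. The statement in \citet{gao} does not list such a condition, but the induction there relies on it, passing from indifference between two bundles to their equality. Proposition \ref{ties} shows that the efficiency claim is false without it.

After an example, Section \ref{lit} credits the earlier ideas on which the argument draws. Section \ref{model} recalls the model, Section \ref{welfare} states the results, and Section \ref{conclusion} closes. Appendix A spells out how the mechanism runs with a continuum of students, and Appendix B contains the proofs. No result of \citet{gao} is assumed.

\subsection{A Motivating Example}

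Take three equally large groups of students, three courses $c_1,c_2,c_3$, and three dorms $d_1,d_2,d_3$. Each good has room for exactly one group, and each student wants exactly one course and one dorm. A member of group $s \in \{1,2,3\}$ has utility
$$U_s(c_a,d_b) = 2sa - b^2,$$
so everyone likes high-numbered courses and low-numbered dorms. If each group $s$ sends signal $s$, then courses are chosen in the order $3,2,1$ and dorms in the order $1,2,3$. Signal $t$ yields $(c_t,d_t)$, worth $2st-t^2$ to group $s$. This is largest at $t=s$, so the signals form an equilibrium.

Could members of groups 1 and 2 all gain by trading with each other? Signal 2 guarantees every good except $c_3$ and $d_1$, so each trader must end up with one of those two. No trader has $c_3$ to offer and only those from group 1 have $d_1$, so there are too few to go around. What if members of group 3 join in? Signal 3 guarantees every good except $d_1$ and $d_2$, so each trader must now end up in one of those two dorms. The traders from group 3 bring a bed in neither, and the trade fails again. Neither step depends on who trades what with whom.

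\section{Related Literature}\label{lit}

The closest work is \citet{gao}, which is the source of the mechanism, the theorem, and the only earlier proof known to us. Several ingredients below come from there: the description of serial dictatorship in the continuum, the use of symmetry to show that students face the same options, the imitation argument for envy-freeness, and the idea of testing a proposed improvement against a change of signal. What this note adds is the count that replaces the lemma on run-out times and the induction, along with the example on indifferences. Signals that influence tie-breaking appear earlier, in school choice, in \citet{acy}.

The count combines two classical ideas. The first is the usual proof that serial dictatorship is efficient, which examines the highest-priority agent affected by a proposed improvement (see, for example, Appendix B of \citealp{ers}). Our choice of $k$ follows it, although here the students who come first in one market come last in the other. The second is the adding-up step of the first welfare theorem, which underlies the efficiency of competitive equilibrium from equal incomes \citep{varian} and of its combinatorial relatives \citep{budish,ntv}. Counting risky goods amounts to pricing them at one and all other goods at zero. These prices are chosen after the trade is proposed, so we never have to find prices that support the whole allocation. That indifferences can defeat the first welfare theorem in assignment markets is also well known. It is why \citet{hz} have agents buy the cheapest of their favorite lotteries.

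\section{Model}\label{model}

The setting is that of \citet{gao}. Students form the interval $\mcal I=[0,1]$ with Lebesgue measure $\mu$. The goods are finitely many courses $\mcal C$ and finitely many dorms $\mcal D$, and good $g$ has capacity $q(g)\geq 0$. A \textit{bundle} $B$ is a set of goods containing at most one dorm. Student $i$ values it at
$$u_i(B)=v_i(B\cap\mcal C)+w_i(B\cap\mcal D).$$
The signals are $\mcal S=\{1,\dots,S\}$. A \textit{draw} $r=(r^c,r^d)$ is a pair of measurable bijections from $\mcal I$ to $[0,1]$, chosen according to a distribution $R$. We keep the two regularity conditions of the original model:
\begin{enumerate}
    \item[(A1)] The values $v_i(\cdot)$ and $w_i(\cdot)$ are measurable in $i$.
    \item[(A2)] If $\sigma_{ij}$ exchanges students $i$ and $j$, then $r\circ\sigma_{ij}$ has the same distribution as $r$.
\end{enumerate}
Paired serial dictatorship has three steps:
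\begin{enumerate}
    \item Each student $i$ sends a signal $\hat s(i)$, and then $r$ is drawn.
    \item In decreasing order of the score $\hat s(i)+r^c(i)$, each student takes a favorite set of available courses.
    \item In decreasing order of the score $-\hat s(i)+r^d(i)$, each student takes a favorite available dorm, or none if none is left or she prefers to go without.
\end{enumerate}
A good is \textit{available} to a student if the mass of earlier students who took it is below its capacity. A student with several favorites picks one by a fixed measurable rule. An \textit{equilibrium} is a measurable profile $\hat s$ in which each student's signal maximizes her expected utility.

An \textit{allocation} $m$ is a measurable map from students to bundles. It is \textit{feasible} if $\mu(\{i: g\in m(i)\})\leq q(g)$ for every good $g$, and \textit{envy-free} if $u_i(m(i))\geq u_i(m(j))$ for all $i,j$. A null set of students can be given anything without affecting feasibility, so efficiency must ignore null sets. A feasible $m$ is \textit{Pareto efficient} if no feasible allocation makes almost every student weakly better off and a positive mass strictly better off.

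\begin{definition}\label{det}
A profile $\hat s$ \textbf{induces the deterministic allocation} $m$ if each student $i$ receives $m(i)$ with probability one and, with probability one, the outcome agrees with $m$ for almost every student.
\end{definition}

This includes the case of an outcome that is constant in $r$, which is how \citet{gao} words the definition.\footnote{Allowing null exceptions is what gives the theorem content. If a good of positive capacity fills up, consider the last signal group in which a positive mass of students take it. A taker who draws the very last place in that group finds the good gone. Requiring the same outcome at literally every draw would leave only the trivial case in which no such good fills up.} Since every outcome of the mechanism is feasible, so is $m$.

\section{Welfare}\label{welfare}

Fix a signal profile $\hat s$. The proof needs only one new notion.

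\begin{definition}
A good is \textbf{risky at signal} $s$ if a student who sends $s$, while the others follow $\hat s$, finds it unavailable with positive probability. Write $X_s$ for the set of such goods.
\end{definition}

Because tie-breaking is symmetric and a single student has no mass, $X_s$ is the same for every student. Appendix A verifies this.

\subsection{Deterministic Efficiency and Fairness}

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\hat s$ be an equilibrium that induces the deterministic allocation $m$.
\begin{enumerate}
    \item[(i)] The allocation $m$ is envy-free.
    \item[(ii)] No feasible allocation differs from $m$ on a set of students of positive mass and makes almost every student in that set strictly better off.
    \item[(iii)] Suppose that, for almost every $i$, no bundle other than $m(i)$ has the same utility for $i$ as $m(i)$, as holds when preferences over bundles are strict. Then $m$ is Pareto efficient.
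\end{enumerate}
\end{theorem}

In part (ii), the set consists of all students whose bundles change, and they may use unfilled seats as well as their own. The proof counts the goods in $X_k$, where $k$ is the highest signal sent by a positive mass of these students. Each hypothesis has a visible role in the count. Equilibrium implies that a better bundle contains a good from $X_k$. Determinism implies that the goods in $X_k$ are full, and that nobody holds a good that is risky at her own signal. Single-unit demand for dorms then implies that a student with a signal below $k$ holds at most one good from $X_k$.

\subsection{Indifferences}

One might hope that strict preferences within each market would be enough for part (iii), since each serial dictatorship is then efficient on its own. They are not, because a loss in one market can exactly offset a gain in the other.

\begin{proposition}[Ties Across Markets]\label{ties}
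Under uniform tie-breaking, there is an economy in which every student ranks sets of courses strictly and ranks dorms strictly, yet some equilibrium induces a deterministic allocation that is not Pareto efficient.
\end{proposition}

The economy is that of the motivating example with different utilities. Two groups move to bundles they like exactly as much as their own, and this frees a better course for the third.

\section{Conclusion}\label{conclusion}

At a deterministic equilibrium of paired serial dictatorship, any trade that strictly benefits all of a positive mass of traders would overfill the goods that are risky at their highest signal. When students are not indifferent between their own bundle and another, this one observation gives Pareto efficiency.

The proof also shows what the result does not depend on. It uses no property of the lottery beyond symmetry. Nor does it use the fact that dorm priority falls as the signal rises: Theorem \ref{main} holds, with the same proof, if the dorm score is $h(\hat s(i))+r^d(i)$ for any function $h$. The argument does not say when a deterministic equilibrium exists, a question raised in \citet{gao}.

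\newpage
\appendix

\section*{Appendix A: Mechanism Details}

Fix $\hat s$ and a draw $r$, and consider either market. Put the goods of positive capacity on a menu and sweep downward through the scores, letting each student choose from the current menu. By (A1), the students who take a given good from a given menu form a measurable set. At most $S$ students share a score, so enrollments grow continuously. When a good reaches capacity, remove it from the menu and continue. The menu changes finitely many times, and the outcome is a feasible allocation.

Let $t_g(r)$ be the score at which $g$ is removed, with $t_g(r)=-\infty$ if it never is and $t_g(r)=+\infty$ if $q(g)=0$. The sweep depends only on masses of students, so altering the scores of one or two students does not change $t_g$. Hence, for any signal $s$ that student $i$ might send,
\begin{equation}\label{avail}
\begin{aligned}
\text{course } c \text{ is available to her} &\iff s+r^c(i)>t_c(r),\\
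\text{dorm } d \text{ is available to her} &\iff -s+r^d(i)>t_d(r).
\end{aligned}
\end{equation}
(These events are taken to be $R$-measurable, so that expected utilities are defined.) For the same reason, $t_g(r\circ\sigma_{ij})=t_g(r)$. So $g$ is available to $i$ with signal $s$ under $r$ exactly when it is available to $j$ with signal $s$ under $r\circ\sigma_{ij}$. By (A2), the two students find $g$ available with the same probability, and $X_s$ does not depend on the student.

\section*{Appendix B: Omitted Proofs}

\subsubsection*{PROOF OF THEOREM \ref{main}}

\begin{proof}
Three facts follow directly from the definitions.
\begin{enumerate}
    \item[(a)] \textit{The bundle $m(i)$ contains no good from $X_{\hat s(i)}$, and no course from $X_s$ for any $s\geq\hat s(i)$.} Student $i$ receives $m(i)$ with probability one, so its goods are available to her with probability one. By \eqref{avail}, its courses remain available if she raises her signal.

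    \item[(b)] \textit{If $u_i(B)>u_i(m(i))$, then $B$ meets $X_s$ for every $s$.} If $B$ missed $X_s$, then by sending $s$ student $i$ would find all of $B$ available with probability one. Her choices would be worth at least $u_i(B)$, which exceeds her equilibrium payoff $u_i(m(i))$.

    \item[(c)] \textit{Every good in $X_s$ is filled to capacity under $m$.} The good fills up with positive probability, and with probability one the outcome agrees with $m$ for almost every student. Some draw has both properties.
\end{enumerate}

\noindent\textbf{Part (i).} By (a), the bundle $m(j)$ misses $X_{\hat s(j)}$. By (b), no student strictly prefers it to her own.

\medskip
\noindent\textbf{Part (ii).} Let $m'$ be an allocation such that $J=\{i:m'(i)\neq m(i)\}$ has positive mass and almost every member of $J$ is strictly better off. Let $k$ be the highest signal for which $J_k=\{i\in J:\hat s(i)=k\}$ has positive mass. For almost every $i\in J$,
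$$|m'(i)\cap X_k|\;\geq\;1\;\geq\;|m(i)\cap X_k|.$$
The first inequality is (b). The second holds because $\hat s(i)\leq k$, so by (a) only the dorm in $m(i)$ can belong to $X_k$. For $i\in J_k$, (a) gives $|m(i)\cap X_k|=0$. Since $m'=m$ outside $J$,
$$\int_{\mcal I}|m'(i)\cap X_k|\,d\mu\;\geq\;\mu(J_k)+\int_{\mcal I}|m(i)\cap X_k|\,d\mu\;=\;\mu(J_k)+\sum_{g\in X_k}q(g),$$
where the equality is (c). The left side is the total enrollment of the goods in $X_k$ under $m'$. It exceeds their total capacity, so $m'$ is not feasible.

\medskip
\noindent\textbf{Part (iii).} A Pareto improvement changes the bundles of a positive mass of students. Almost all of them weakly prefer the new bundle, and by hypothesis they are not indifferent. This contradicts part (ii).
\end{proof}

\subsubsection*{PROOF OF PROPOSITION \ref{ties}}

\begin{proof}
Let $S=3$. There are three groups of mass $1/3$, and three courses and three dorms of capacity $1/3$ each. Uniform tie-breaking means that, in each market, a student's position among those with her signal is uniformly distributed. Single courses and dorms have the values below. All other sets of courses, and going without a dorm, have distinct negative values.
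\begin{center}
\begin{tabular}{c|ccc|ccc|ccc}
 & \multicolumn{3}{c|}{Course values} & \multicolumn{3}{c|}{Dorm values} & \multicolumn{3}{c}{Payoff from signal} \\
Group & $c_1$ & $c_2$ & $c_3$ & $d_1$ & $d_2$ & $d_3$ & $t=1$ & $t=2$ & $t=3$ \\ \hline
1 & 0 & 1 & 2 & 4 & 2 & 0 & \textbf{4} & 3 & 2 \\
2 & 0 & 2 & 3 & 2 & 1 & 0 & 2 & \textbf{3} & 3 \\
3 & 1 & 0 & 3 & 1 & 2 & 0 & 3 & 3 & \textbf{3}
\end{tabular}
\end{center}

Let group $s$ send signal $s$. Groups $3,2,1$ fill $c_3,c_2,c_1$ in turn, and groups $1,2,3$ fill $d_1,d_2,d_3$ in turn. The profile therefore induces the deterministic allocation that gives $\{c_s,d_s\}$ to group $s$.

With probability one, a student who sends $t$ chooses from the courses $c_a$ with $a\leq t$ and the dorms $d_b$ with $b\geq t$. This gives the payoffs in the last three columns. The bold entry is a maximum of its row, so the profile is an equilibrium, with utilities $4,3,3$.

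Now give $\{c_2,d_1\}$ to group 1, $\{c_3,d_3\}$ to group 2, and $\{c_1,d_2\}$ to group 3. Each good goes to exactly one group, so this allocation is feasible. Its utilities are $5,3,3$, so it is a Pareto improvement.
\end{proof}

\end{document}
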